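# AN ELEMENTARY PROOF OF THE MINIMAX RATES OF BLOCK THRESHOLDED KERNEL AND WAVELET DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hall, Kerkyacharian and Picard (1998) showed that block thresholded estimators of a bounded, compactly supported density have mean integrated squared error $O(n^{-2s/(2s+1)})$ when the density is a function of Besov smoothness $s$ plus a suitably sparse irregular part. They use compactly supported kernels or wavelets of order $N>s$, a large enough threshold, and blocks of length $C(\log n)^2$ with $C$ large. We give one short proof of both their kernel theorem and their wavelet theorem, leaving the estimators unchanged. Talagrand's inequality is replaced by a second moment calculation, applied to one observation at a time. Variance, thresholding bias and truncation bias are then bounded by a single deterministic series. The proof also relaxes $s>1/2$ to $s>0$ and admits rougher irregular parts.

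*AMS subject classifications.* Primary 62G07; secondary 62G20, 60E15.

*Key words and phrases.* Besov space, block thresholding, density estimation, exponential inequality, minimax rate, oracle inequality.

## 1. Introduction.

A block threshold rule keeps or discards neighboring terms of an empirical expansion together, according to their joint energy. Hall, Kerkyacharian and Picard (1998), henceforth HKP, proved that such rules estimate a bounded, compactly supported density at the minimax rate, with no logarithmic loss. Their Theorem 4.1 treats kernel estimators, for a Besov function plus a piecewise polynomial whose number of pieces may grow as a small power of $n$. Their Theorem 4.2 treats wavelet estimators, for a Besov function plus a perturbation with sparse wavelet coefficients.

The main difficulty is to show that noise very seldom carries a block across the threshold, although the threshold is only a constant multiple of the typical size of that noise. HKP write the norm of the noise as the supremum of an empirical process and apply an inequality of Talagrand (1994). They divide the risk into four ranges of resolution. They then subdivide it according to the sizes of the true and empirical blocks and the presence of singularities.

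Later work has organized the second part of this argument better. Cai (1999) analyzed block thresholding in Gaussian regression through an oracle inequality, and Chicken and Cai (2005) studied density estimators with shorter blocks. Chesneau (2008) reduced risk bounds for wavelet block rules to a moment condition and a concentration condition. Most recently, Klopp and Noskov (2026) derived an oracle inequality for soft thresholding of spectral blocks from a deterministic one-block estimate and a deviation assumption. These reductions leave the concentration bound to be supplied separately, and outside Gaussian models the customary tool remains Talagrand's inequality; see, for example, Chesneau (2007).

In this paper we prove the required bound directly, in a few lines. The noise in a block is a sum of independent vectors in a Hilbert space. We replace its norm $\|x\|$ by $(a^2+\|x\|^2)^{1/2}$, where $a$ bounds its root mean square. By concavity of the square root, one more observation increases this quantity by at most a centered linear term plus a small quadratic term. Two moments of that increment suffice. No empirical processes, symmetrization or covering arguments are needed, and no concentration inequality is assumed.

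Two further observations shorten the rest. First, the kernel and wavelet estimators are the same rule applied to two families of integral operators, so they can be treated together. Second, for a bounded density each block beyond the finest estimated level is at most a constant multiple of the threshold. Truncation bias therefore needs no smoothness argument of its own. This also removes the condition $s_1-s>s/(2s+1)$ that HKP place on the smoothness $s_1$ of the perturbation: $s_1>s$ is enough.

Several ingredients have precedents. Up to constants, our exponential inequality is a known consequence of Talagrand's, so what we offer is its short proof. Bounding the exponential of a smoothed norm one summand at a time is an established technique; see Pinelis (1994), Juditsky and Nemirovski (2008) and Ilandarideva, Bekri, Juditsky and Perchet (2022, Lemma A.3). Exponentials of $(1+\|x\|^2)^{1/2}$ are familiar Lyapunov functions, as in Durmus and Moulines (2017). Janz (2026) uses martingale methods to obtain norm bounds that involve, as ours does, both the trace and the operator norm of the covariance. Our one-block inequality (5.4) is of a standard type; compare Klopp and Noskov (2026, Lemma C.1). The comparison with an ideal block risk follows Donoho and Johnstone (1994) and Cai (1999).

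Section 2 defines the estimators and Section 3 the function classes. Section 4 states the theorems and checks that they contain those of HKP. The proofs occupy Section 5. The only specialized result quoted in them is the textbook bias bound (3.1), which HKP also take as known.

## 2. Block thresholded estimators.

**2.1. Summary.** We recall the two estimators of HKP and write them in a common form. The data $X_1,\dots,X_n$, $n\ge2$, are independent with density $f$. The block length is an integer $l\ge1$, and $R=\lfloor\log_2n\rfloor$. We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and identify a kernel $G$ with the operator $Gg(x)=\int G(x,y)g(y)\,dy$. For $i\ge0$ and $k\in\mathbb Z$, put
$$I_{ik}=\big((k-1)l2^{-i},\,kl2^{-i}\big],\qquad \mathscr B_k=\{j\in\mathbb Z:(k-1)l<j\le kl\}.$$

**2.2. Kernel blocks.** Let $N\ge1$ be an integer. Assume that
$$|K(x,y)|\le Q(x-y),\qquad \int K(x,y)(y-x)^r\,dy=\delta_{0r}\quad(0\le r<N),\tag{2.1}$$
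where $Q\in L_2(\mathbb R)$ vanishes outside $[-T,T]$. These are HKP's conditions $(H_1)$, $M(N-1)$ and (C). Their periodicity condition $(H_2)$ will not be used. Put $K_i(x,y)=2^iK(2^ix,2^iy)$ and
$$G_{ik}(x,y)=\{K_{i+1}(x,y)-K_i(x,y)\}\,I(x\in I_{ik}).$$

**2.3. Wavelet blocks.** Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis. Assume that both are bounded and supported on $[0,2N-1]$, and that $\int x^r\psi(x)\,dx=0$ for $0\le r<N$. With $\phi_j(x)=\phi(x-j)$ and $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$, put
$$K(x,y)=\sum_j\phi_j(x)\phi_j(y),\qquad G_{ik}(x,y)=\sum_{j\in\mathscr B_k}\psi_{ij}(x)\psi_{ij}(y).$$
In this case $T=2N$, and $Q$ is any square-integrable function with $|K(x,y)|\le Q(x-y)$.

**2.4. The threshold rule.** In either case define
$$\theta_{ik}=G_{ik}f,\qquad \hat\theta_{ik}=\frac1n\sum_{m=1}^nG_{ik}(\cdot,X_m),\qquad \hat K_0=\frac1n\sum_{m=1}^nK(\cdot,X_m),$$
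and
$$\hat f=\hat K_0+\sum_{i=0}^R\sum_k\hat\theta_{ik}\,I\big(\|\hat\theta_{ik}\|^2>cl/n\big).\tag{2.2}$$
The statistic $l^{-1}\|\hat\theta_{ik}\|^2$ is HKP's $\hat A_{ik}$ in the kernel case and their $\hat B_{ik}$ in the wavelet case. Thus (2.2) is exactly their $\hat f$ or their $\hat f_W$, respectively.

Put $D_i=\sum_kG_{ik}$. For $g\in L_2(\mathbb R)$,
$$g=Kg+\sum_{i\ge0}D_ig\quad\text{in }L_2(\mathbb R).\tag{2.3}$$
For wavelets this is the orthonormal expansion of $g$. For kernels the series telescopes, and (2.1) gives $\|K_ig-g\|\le\int Q(u)\|g(\cdot-2^{-i}u)-g\|\,du\to0$.

## 3. Classes of irregular densities.

**3.1. Summary.** Each class consists of densities $f=f_1+f_2$ with $\|f\|_\infty\le A$. The function $f_1$ lies in a Besov ball, and $f_2$ is irregular in one of two ways.

**3.2. Besov balls.** Let $F_{s,p,\infty}(M,L)$ be the set of functions $g$ supported in $[-L,L]$ with $\|g\|_{s,p,\infty}\le M$. In the wavelet case we use, as HKP do, the sequence form
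$$\|g\|_{s,p,\infty}=\Big(\sum_j|\langle g,\phi_j\rangle|^p\Big)^{1/p}+\sup_{i\ge0}\,2^{i(s+1/2-1/p)}\Big(\sum_j|\langle g,\psi_{ij}\rangle|^p\Big)^{1/p}.$$
In the kernel case only $p=2$ occurs, and $\|g\|_{s,2,\infty}$ is the usual Besov norm. The classical approximation theorem for kernels states that, under (2.1) and for $0<s<N$,
$$\|K_ig-g\|\le C'\,\|g\|_{s,2,\infty}\,2^{-is}\qquad(i\ge0),\tag{3.1}$$
where $C'$ does not depend on $g$ or $i$; see Härdle, Kerkyacharian, Picard and Tsybakov (1998, Chapter 9). Hence in both cases
$$\sum_k\|G_{ik}f_1\|^2=\|D_if_1\|^2\le\text{const}\cdot M^22^{-2is}\quad\text{for }f_1\in F_{s,2,\infty}(M,L).\tag{3.2}$$

**3.3. Piecewise polynomials.** Let $\mathscr V_\tau$ be the class of densities $f=f_1+f_2$ such that $\|f\|_\infty\le A$, $f_1\in F_{s,2,\infty}(M,L)$, and $f_2$ is a piecewise polynomial of degree less than $N$, supported in $[-L,L]$, with at most $\tau$ singularities. A singularity is a point at which one polynomial piece gives way to another.

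**3.4. Sparse perturbations.** Put $p=(s+\frac12)^{-1}$. Let $\tilde{\mathscr V}_{s_1}$ be the class of densities $f=f_1+f_2$ such that $\|f\|_\infty\le A$, $f_1\in F_{s,2,\infty}(M,L)$ and $f_2\in F_{s_1,p,\infty}(M,L)$.

## 4. Uniform rates of convergence.

**4.1. Main results.** In both theorems we assume that
$$0<s<N,\qquad c\ge96A\|Q\|^2,\qquad l\sim C(\log n)^2\ \text{ with }C>C_0.\tag{4.1}$$
Here $c$ is fixed, and $C_0$ depends only on $A$, $Q$ and the kernel or wavelet.

**THEOREM 4.1.** *Let $\hat f$ be the estimator (2.2), built from a kernel as in Section 2.2 or from wavelets as in Section 2.3. Under (4.1) there is a constant $D$ such that, for all $n\ge2$ and $\tau\ge0$,*
$$\sup_{f\in\mathscr V_\tau}E\|\hat f-f\|^2\le D\big\{n^{-2s/(2s+1)}+\tau n^{-1}(\log n)^4\big\}.$$
*In particular, if $\tau_n=O(n^{\varepsilon+1/(2N+1)})$ for every $\varepsilon>0$, then the supremum over $\mathscr V_{\tau_n}$ is $O(n^{-2s/(2s+1)})$.*

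**THEOREM 4.2.** *Let $\hat f$ be the estimator (2.2), built from wavelets as in Section 2.3. Under (4.1), and if $s_1>s$, there is a constant $D$ such that, for all $n\ge2$,*
$$\sup_{f\in\tilde{\mathscr V}_{s_1}}E\|\hat f-f\|^2\le Dn^{-2s/(2s+1)}.$$

**4.2. Discussion.**

REMARK 4.1. *The original threshold.* HKP take
$$c=\left\{\left(C_2A^{1/2}+\frac{6N+2}{C_1(1+2N)}\right)\frac{\|Q\|}{0.08}\right\}^2\ge156\,C_2^2A\|Q\|^2,$$
where $C_1,C_2>0$ are the universal constants in their statement of Talagrand's inequality. This choice satisfies (4.1), because any such constants have $C_2\ge1$.

To see this, note that for a class of $[0,1]$-valued functions $g$, and all $\lambda>0$, the constants must satisfy
$$P\Big[\sup_g\Big\{n^{-1}\sum_mg(U_m)-Eg(U_1)\Big\}\ge\lambda+C_2\Big]\le e^{-nC_1\min(\lambda^2,\lambda)}<1.$$
Let the $U_m$ be independent and uniform on $[0,1]$, and let $g$ range over indicators of finite unions of intervals with rational endpoints. The supremum then equals 1, so $C_2<1$ is impossible.

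REMARK 4.2. *Comparison of the statements.* By Remark 4.1, Theorems 4.1 and 4.2 contain the theorems of HKP with the same numbers. They assume $s>1/2$ in both, and $s_1-s>s/(2s+1)$ in the second. Theorem 4.1 also shows that the rate is preserved with as many as $n^{1/(2s+1)}/(\log n)^4$ singularities.

REMARK 4.3. *The role of block length.* The noise in a block has root mean square at most $a\asymp(l/n)^{1/2}$. In any one direction its standard deviation is at most $b\asymp n^{-1/2}$. The usual Bernstein inequality in Hilbert space uses only the first of these variances, and gives no decay at a fixed multiple of $a$. Lemma 5.1 uses both and gives the factor $e^{-a/(4b)}$. Since $a/b\asymp l^{1/2}$, this is a negative power of $n$ when $l\asymp(\log n)^2$.

## 5. Proofs.

**5.1. Summary.** Section 5.2 proves the exponential inequality, and Section 5.3 records elementary properties of the blocks. Section 5.4 bounds the risk by a deterministic series, which Section 5.5 sums. The notation $\lesssim$ hides constants that may depend on the fixed parameters of the estimator and the class, but not on $n$, $i$, $k$, $\tau$ or $f$.

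**5.2. An exponential inequality.**

**LEMMA 5.1.** *Let $Y,Y_1,\dots,Y_n$ be independent, identically distributed, centered vectors in a separable real Hilbert space. Suppose that $a,b>0$ and*
$$\|Y\|\le b,\qquad nE\|Y\|^2\le a^2,\qquad nE\langle u,Y\rangle^2\le b^2\ \text{ whenever }\|u\|\le1.$$
*Then $Z=\|Y_1+\dots+Y_n\|$ satisfies*
$$E\{Z^2I(Z>2a)\}\le128\,e^{5/2}\,b^2e^{-a/(4b)}.$$

PROOF. By scaling we may take $b=1$. Let $\rho(x)=(a^2+\|x\|^2)^{1/2}$. Fix $x$ and put $u=x/\rho(x)$, so that $\|u\|\le1$. Concavity of the square root, and $\rho(x)\ge a$, give
$$\rho(x+Y)-\rho(x)\le\frac{2\langle x,Y\rangle+\|Y\|^2}{2\rho(x)}\le\langle u,Y\rangle+\frac{\|Y\|^2}{2a}=:W.$$
The left-hand side is also at most $\|Y\|\le1$, because $\rho$ is 1-Lipschitz. By the hypotheses, and since $\|Y\|^4\le\|Y\|^2$,
$$nEW\le\frac a2,\qquad nEW^2\le2nE\langle u,Y\rangle^2+\frac{nE\|Y\|^4}{2a^2}\le\frac52.$$
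Now $e^{\min(w,1)}\le1+w+w^2$ for every real $w$. Therefore
$$Ee^{\rho(x+Y)}\le e^{\rho(x)}(1+EW+EW^2)\le e^{\rho(x)}e^{(a+5)/(2n)}.$$
Apply this $n$ times, conditioning each time on the preceding partial sum. As $\rho(0)=a$,
$$Ee^Z\le Ee^{\rho(Y_1+\dots+Y_n)}\le e^{(3a+5)/2}.$$
On the event $Z>2a$ we have $Z^2\le128e^{Z/8}\le128e^{Z-7a/4}$. Taking expectations completes the proof. $\square$

**5.3. Properties of the blocks.** Let $I^*_{ik}$ be the closed interval obtained by extending $I_{ik}$ by $T2^{-i}$ at each end. There is a constant $\kappa$, depending only on $Q$ or on the wavelet, for which the following hold.

(a) $\|G_{ik}(\cdot,y)\|\le\kappa2^{i/2}$ for all $y$.

(b) $\iint G_{ik}^2\le6\|Q\|^2l$.

(c) The operator $G_{ik}$, and hence its adjoint $G^*_{ik}$, has norm at most $\kappa$.

(d) $G_{ik}(\cdot,y)=0$ for $y\notin I^*_{ik}$, and $G_{ik}$ annihilates polynomials of degree less than $N$.

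(e) For fixed $i$, there are mutually orthogonal closed subspaces, one for each $k$, containing the functions $G_{ik}(\cdot,y)$.

In the kernel case,
$$|G_{ik}(x,y)|\le2^i\bar Q\{2^i(x-y)\}\,I(x\in I_{ik}),\qquad\bar Q(u)=Q(u)+2Q(2u).$$
Here $\bar Q$ vanishes outside $[-T,T]$, and $\|\bar Q\|^2\le(1+\sqrt2)^2\|Q\|^2\le6\|Q\|^2$. Integration gives (a) and (b), and Young's inequality gives (c), with $\kappa=\max(\|\bar Q\|,\|\bar Q\|_1)$. Each $K_i$ reproduces polynomials of degree less than $N$, which gives (d). The $I_{ik}$ are disjoint, which gives (e).

In the wavelet case, $G_{ik}$ is the orthogonal projection onto the span of $\{\psi_{ij}:j\in\mathscr B_k\}$, so (c) and (e) hold. The support and moments of $\psi$ give (d), and $\sum_j\psi_{ij}(y)^2\le2N\,2^i\sup\psi^2$ gives (a). Finally, (b) holds because $\iint G_{ik}^2=l$ and
$$\|Q\|^2\ge\int_0^1\|K(\cdot,y)\|^2\,dy=\int_0^1\sum_j\phi_j(y)^2\,dy=1.$$

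Now let $f$ be a density bounded by $A$ and supported in $[-L,L]$. By (d), $\theta_{ik}=\hat\theta_{ik}=0$ almost surely unless $I^*_{ik}$ meets $[-L,L]$, and
$$\#\{k:I^*_{ik}\cap[-L,L]\ne\varnothing\}\lesssim1+2^i/l.\tag{5.1}$$
By (c) and (d),
$$\|\theta_{ik}\|^2\le\kappa^2\int_{I^*_{ik}}f^2\lesssim l2^{-i}.\tag{5.2}$$

**5.4. An oracle inequality.** Define the ideal risk at level $i$ by
$$\omega_i=\sum_k\min\big(\|\theta_{ik}\|^2,\ l/n\big),$$
and put $\gamma=(6A)^{1/2}\|Q\|/\{8\kappa(2+A^{1/2})\}$.

**PROPOSITION 5.1.** *If $c\ge96A\|Q\|^2$ then, uniformly in $l\ge1$ and in densities $f$ bounded by $A$ and supported in $[-L,L]$,*
$$\big(E\|\hat f-f\|^2\big)^{1/2}\lesssim n^{-1/2}+(R+1)e^{-\gamma\sqrt l}+\sum_{i=0}^\infty\omega_i^{1/2}.\tag{5.3}$$

PROOF. Put $t=(cl/n)^{1/2}$. The error made on block $(i,k)$ is
$$\Delta_{ik}=\hat\theta_{ik}\,I\big(i\le R,\ \|\hat\theta_{ik}\|>t\big)-\theta_{ik}.$$
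First fix a block with $i\le R$, drop the subscripts, and write $Z=\|\hat\theta-\theta\|$. We claim that
$$\|\Delta\|^2\le9\min(\|\theta\|^2,t^2)+9Z^2I(Z>t/2).\tag{5.4}$$
Thresholding moves $\hat\theta$ by at most $t$, so $\|\Delta\|\le t+Z$. This proves (5.4) when $Z>t/2$, and also when $Z\le t/2<\|\theta\|$. In the remaining case the block is discarded, and $\|\Delta\|=\|\theta\|\le t/2$.

Next, $\hat\theta-\theta$ is the sum of the centered vectors $Y_m=n^{-1}\{G(\cdot,X_m)-\theta\}$. Since $2^i\le n$ and $f\le A$, properties (a), (b) and (c) give, for $\|u\|\le1$,
$$\|Y_m\|\le\frac{2\kappa}{n^{1/2}},\qquad nE\|Y_m\|^2\le\frac An\iint G^2\le\frac{6A\|Q\|^2l}n,\qquad nE\langle u,Y_m\rangle^2\le\frac An\|G^*u\|^2\le\frac{A\kappa^2}n.$$
So Lemma 5.1 applies with $a^2=6A\|Q\|^2l/n$ and $b=\kappa(2+A^{1/2})n^{-1/2}$. The assumption on $c$ says that $t/2\ge2a$, and $a/(4b)=2\gamma\sqrt l$. Hence the last term of (5.4) has expectation $\lesssim n^{-1}e^{-2\gamma\sqrt l}$. By (5.1), only $O(n)$ blocks at level $i$ contribute. Using (e), we obtain
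$$E\Big\|\sum_k\Delta_{ik}\Big\|^2\lesssim\omega_i+e^{-2\gamma\sqrt l}\qquad(i\le R).$$

If $i>R$ then $2^i>n$, so (5.2) gives $\|\theta_{ik}\|^2\lesssim l/n$. Therefore
$$\Big\|\sum_k\Delta_{ik}\Big\|^2=\sum_k\|\theta_{ik}\|^2\lesssim\omega_i\qquad(i>R).$$

Finally, $E\|\hat K_0-Kf\|^2\le n^{-1}E\|K(\cdot,X_1)\|^2\le\|Q\|^2/n$. By (2.3),
$$\hat f-f=(\hat K_0-Kf)+\sum_i\sum_k\Delta_{ik},$$
and Minkowski's inequality over the levels gives (5.3). $\square$

**5.5. Summing the ideal risks.** Take $C_0=\gamma^{-2}$. Put $r_n=n^{-s/(2s+1)}$, and define the integer $J$ by $2^J\le n^{1/(2s+1)}<2^{J+1}$. Under (4.1), $e^{-\gamma\sqrt l}\lesssim n^{-1}$, so the first two terms on the right of (5.3) are $O(r_n)$.

By (5.1), $\omega_i\lesssim(2^i+l)/n$. Consequently
$$\sum_{i\le J}\omega_i^{1/2}\lesssim(2^J/n)^{1/2}+(J+1)(l/n)^{1/2}\lesssim r_n.$$
For both theorems, then,
$$\big(E\|\hat f-f\|^2\big)^{1/2}\lesssim r_n+\sum_{i>J}\omega_i^{1/2}.\tag{5.5}$$
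We shall also use $\sum_{i>J}2^{-is}\lesssim r_n$.

PROOF OF THEOREM 4.1. At each level, a given point belongs to at most $2T+2$ of the intervals $I^*_{ik}$. So only $O(\tau+1)$ of them contain $\pm L$ or a singularity of $f_2$. By (5.2), each of these blocks contributes $\lesssim l\min(2^{-i},n^{-1})$ to $\omega_i$. On every other $I^*_{ik}$ the function $f_2$ is a single polynomial, and (d) gives $\theta_{ik}=G_{ik}f_1$. Thus, by (3.2),
$$\omega_i\lesssim2^{-2is}+(\tau+1)\,l\min(2^{-i},n^{-1}).$$
Since $\sum_{i\ge0}\min(2^{-i},n^{-1})^{1/2}\lesssim n^{-1/2}\log n$ and $l\lesssim(\log n)^2$, (5.5) yields
$$E\|\hat f-f\|^2\lesssim r_n^2+(\tau+1)n^{-1}(\log n)^4\lesssim r_n^2+\tau n^{-1}(\log n)^4.$$
The last assertion of the theorem follows on choosing $0<\varepsilon<(2s+1)^{-1}-(2N+1)^{-1}$. $\square$

PROOF OF THEOREM 4.2. Recall that $1/p=s+\frac12$. Since $p<2$, the $\ell_2$ norm of a sequence is at most its $\ell_p$ quasi-norm, and so
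$$\sum_k\|G_{ik}f_2\|^p\le\sum_j|\langle f_2,\psi_{ij}\rangle|^p\le M^p2^{-ip(s_1-s)}.$$
For vectors $v,w$ and $h>0$,
$$\min(\|v+w\|^2,h)\le2\|v\|^2+2\min(\|w\|^2,h)\le2\|v\|^2+2h^{1-p/2}\|w\|^p.$$
Take $v=G_{ik}f_1$, $w=G_{ik}f_2$ and $h=l/n$, and note that $h^{1-p/2}=(l/n)^{2s/(2s+1)}\le l\,r_n^2$. Summing over $k$ and using (3.2),
$$\omega_i\lesssim2^{-2is}+l\,r_n^2\,2^{-ip(s_1-s)}.$$
Since $s_1>s$, it follows that
$$\sum_{i>J}\omega_i^{1/2}\lesssim r_n\big\{1+l^{1/2}2^{-Jp(s_1-s)/2}\big\}\lesssim r_n,$$
because $2^J$ grows as a power of $n$ while $l^{1/2}\lesssim\log n$. Substituting into (5.5) completes the proof. $\square$

## REFERENCES

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CHESNEAU, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Statist.* **1** 331–346.

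CHESNEAU, C. (2008). Wavelet estimation via block thresholding: a minimax study under $L^p$ risk. *Statist. Sinica* **18** 1007–1024.

CHICKEN, E. and CAI, T. T. (2005). Block thresholding for density estimation: local and global adaptivity. *J. Multivariate Anal.* **95** 76–106.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

DURMUS, A. and MOULINES, É. (2017). Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Ann. Appl. Probab.* **27** 1551–1587.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

HÄRDLE, W., KERKYACHARIAN, G., PICARD, D. and TSYBAKOV, A. (1998). *Wavelets, Approximation, and Statistical Applications. Lecture Notes in Statist.* **129**. Springer, New York.

ILANDARIDEVA, S., BEKRI, Y., JUDITSKY, A. and PERCHET, V. (2022). Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882.

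JANZ, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

JUDITSKY, A. and NEMIROVSKI, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

KLOPP, O. and NOSKOV, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.
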